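# On the Number of Value Nodes in Polytree-Shaped Limited Memory Influence Diagrams with Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strategy selection in polytree-shaped limited memory influence diagrams with binary variables is known to take polynomial time with one value node, and to be NP-hard with arbitrarily many. We study the range in between. For a diagram of size $n$ with $\ell$ value nodes and in-degree at most $w$, we give an algorithm that runs in time $2^{\ell w/(w+1)}n^{O(1)}$, which is polynomial for $O(\log n)$ value nodes. We then prove two conditional limits on further improvement. Unless FPT = W[1], no polynomial-time algorithm handles $\psi(n)\log n$ value nodes, for any computable nondecreasing unbounded $\psi$, even when $w=2$. Unless weighted Max-SAT with clauses of arbitrary width can be solved exponentially faster than by exhaustive search, no algorithm solves diagrams of unrestricted in-degree in time $(2-\epsilon)^\ell n^{O(1)}$ for a fixed $\epsilon>0$. Under the latter assumption the optimal base of the exponential is therefore exactly two, although it is smaller than two for every fixed treewidth.

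*Keywords:* influence diagrams, polytrees, parameterized complexity, fine-grained complexity.

## 1. Introduction

A limited memory influence diagram (limid) describes a decision problem in which each action may depend only on a prescribed set of observations [1]. Its utility is a sum of local terms, called value nodes. Finding an optimal strategy is NP-hard even for polytrees with ternary variables and one value node [2], although there is an approximation scheme when the treewidth and the variable cardinalities are bounded [3].

For polytrees with binary variables, Mauá, de Campos and Zaffalon [4] found that the complexity depends on the number of value nodes. With one value node, the 2U algorithm of Fagiuoli and Zaffalon [5] solves the problem in polynomial time. With unboundedly many, the problem is NP-hard. Their reduction spends one value node on each number of a partition instance, so it says nothing about two value nodes, or ten. Nor can it establish a cost above $2^{\ell/2}$ for $\ell$ value nodes, since the partition problem can be solved that fast [6].

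We show how far the tractable case extends and what each additional value node costs. Table 1 lists the results, with $n$ denoting the length of the input.

Table 1: Strategy selection in polytree-shaped limids with binary variables. The function $\psi$ is computable, nondecreasing and unbounded.

| value nodes | in-degree | complexity | assumption | source |
|---|---|---|---|---|
| one | any | polynomial | none | [4] |
| unbounded | two | NP-hard | none | [4] |
| $\ell$ | $w$ | $2^{\ell w/(w+1)}n^{O(1)}$ | none | Theorem 4 |
| $O(\log n)$ | any | polynomial | none | Theorem 4 |
| $\psi(n)\log n$ | two | not polynomial | FPT ≠ W[1] | Theorem 7 |
| $\ell$ | any | not $(2-\epsilon)^\ell n^{O(1)}$ | Max-SAT hypothesis | Theorem 10 |

By the *Max-SAT hypothesis* we mean that there is no $\epsilon>0$ for which weighted Max-SAT, with $N$ variables and clauses of arbitrary width, can be solved in time $(2-\epsilon)^N$ times a polynomial in the input length. It is implied by the same hypothesis for CNF-SAT, discussed by Cygan et al. [7]. The subexponential algorithms for fixed clause width announced in 2026 contradict the Exponential Time Hypothesis and its strong form, but they leave the hypothesis for arbitrary width open [8]. Our lower bounds use neither of those two fixed-width hypotheses.

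The last row is the main result. Its proof must encode $N$ Boolean variables with essentially $N$ value nodes, which leaves no room for copies of the variables or for one value node per clause. Moreover, an arc of a binary polytree carries a single number, and every table is affine in each number it receives. We overcome these restrictions with an error-correcting code. A few auxiliary actions announce the syndrome of the assignment, after which a number can be reused by reconstructing it from the others.

Section 3 gives the algorithm. Sections 4 and 5 give the two lower bounds.

## 2. Limited Memory Influence Diagrams

The following example shows why a second value node does little harm.

> A reservoir is full with a probability $p$ that depends on many upstream actions. Its state affects a farm and a town, each of which has its own actions and its own value node. Whatever the farm and the town do, their total expected utility is affine in $p$. So only two upstream plans need to be compared: one that minimizes $p$ and one that maximizes it.

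A limid is a directed acyclic graph of state, action and value nodes, in which value nodes have no children. A state node has a table of conditional probabilities, and a value node has a table of utilities, both indexed by the configurations of the parents. All entries are rational and listed explicitly. A strategy $\delta$ prescribes each action as a function of its parents, and $E[U|\delta]$ is the expected sum of the value nodes. To *solve* a limid is to find a strategy of maximum expected utility, together with that utility.

A *binary polytree* is a limid whose underlying undirected graph is a tree and whose state and action variables take values in $\{0,1\}$. We write $n$ for its length in bits, $\ell$ for its number of value nodes, and $w\ge1$ for a bound on its in-degree. The maximum in-degree plays the role of treewidth for polytrees. Logarithms are binary.

### 2.1. Minimality and Arithmetic Polytrees

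In a polytree, arcs entering action nodes can be deleted without changing the optimum, and so can nodes with no directed path to a value node [4, Section 2.1]. The resulting components can be solved separately. We therefore assume that action nodes are roots and that all leaves are value nodes. A strategy is then an assignment of bits to the action nodes.

A polynomial is *multi-affine* if it has degree at most one in each variable. For a state or value node $X$, let $f_X$ be the multi-affine polynomial that interpolates the table $P(X=1|\mathrm{Pa}(X))$ or the utility table. Given a strategy, let $p_X$ be the expectation of $X$. The parents of a node in a polytree are independent, so

$$p_X=f_X\big((p_Y)_{Y\in \mathrm{Pa}(X)}\big),\qquad E[U|\delta]=\sum_{V\text{ value node}}p_V. \tag{1}$$

In reductions it is convenient to forget that the numbers are probabilities. An *arithmetic polytree* is a polytree whose roots are binary actions and whose other nodes $X$ each compute a multi-affine polynomial $g_X$ of their parents. Each polynomial is given by the full list of its rational coefficients. The *value* of a strategy is the sum of the numbers computed at the leaves. We write $\|g\|$ for the sum of the absolute values of the coefficients of $g$.

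**Lemma 1.** *An arithmetic polytree can be converted in polynomial time into a binary polytree on the same graph, in which the expected utility of every strategy equals its value.*

PROOF. For an action node, put $c_X=1$ and $\phi_X(r)=r$. For an internal node, put

$$c_X=\lceil 1+\|g_X\|\rceil\prod_{Y\in\mathrm{Pa}(X)}c_Y,\qquad \phi_X(r)=c_X(2r-1).$$

Each ancestor contributes just one factor to $c_X$, so $c_X$ has polynomially many bits.

For a configuration $y$ of the parents, let $\phi(y)=(\phi_Y(y_Y))_Y$. Make each leaf a value node with table $g_X(\phi(y))$. Make each internal node a state node with

$$P(X=1|y)=\tfrac12\big(1+g_X(\phi(y))/c_X\big),$$

which lies in $[0,1]$. Since $g_X\circ\phi$ is multi-affine, induction using (1) shows that the number computed at $X$ equals $\phi_X(p_X)$ at every non-leaf, and $p_X$ at every leaf. □

## 3. The 2U Algorithm with Several Value Nodes

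A *fork* is a node with at least two children. A tree with $v$ nodes has $v-1$ arcs, and in our case $v-\ell$ of the nodes have a child. Hence there are at most $\ell-1$ forks.

Choose a set of *marked* nodes that contains all forks and no value node. A *pattern* $s$ labels each marked node with "min" or "max". Algorithm 1 propagates extreme probabilities as 2U does, but keeps only one of them at each marked node. It runs in polynomial time, because the table of $X$ already has $2^{|\mathrm{Pa}(X)|}$ entries.

**Algorithm 1.** Propagation under a pattern $s$.

```
for each node X in topological order do
    if X is an action node then I_X ← {0, 1}
    else I_X ← the least and the greatest value of f_X
               on the product of the sets I_Y, Y in Pa(X)
    if X is marked then keep only the element of I_X named by s
    if X is a value node then keep only the greatest element of I_X
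return the sum of the numbers kept at the value nodes
```

Call a node *terminal* if it is marked or is a value node. Every other node has exactly one child. The *basin* of a node $X$ consists of $X$ and, recursively, the basins of its non-terminal parents; these latter basins are disjoint. The basins of the terminal nodes partition the diagram. Actions in the basin of $X$ influence only that basin and the descendants of $X$.

A multi-affine function attains its extremes over a box at corners. Induction over a basin therefore gives the following property.

> (∗) Suppose that $p_Y\in I_Y$ for every terminal node $Y$ with a child in the basin of $X$. As the actions in that basin vary, the least and greatest values of $p_X$ are the two numbers computed at $X$, before either is discarded. Each is attained with $p_Y\in I_Y$ for all other nodes $Y$ of the basin.

A strategy is *consistent* with $s$ if $p_X\in I_X$ for every node $X$. Its expected utility is then the number returned by Algorithm 1.

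**Lemma 2.** *Every pattern has a consistent strategy. Some optimal strategy is consistent with some pattern.*

PROOF. For the first claim, apply (∗) to the terminal nodes in topological order.

For the second, start from an optimal strategy and visit the terminal nodes in topological order, defining the pattern along the way. When visiting $X$, fix all actions outside its basin. Every proper descendant of $X$ has exactly one parent that is $X$ or a descendant of $X$. By (1), the expected utility is thus an affine function of $p_X$, with slope one if $X$ is a value node.

We can consequently use (∗) to move $p_X$ to one of its extremes without losing optimality, choosing the maximum at a value node. If $X$ is marked, record the choice in the pattern. Later steps do not affect the basin of $X$, so the final strategy is consistent. □

Marking only the forks, we obtain the optimum from at most $2^{\ell-1}$ runs of Algorithm 1. To do better, we split the diagram at a central node, in the spirit of the meet-in-the-middle method [6]. This requires a description of each downstream part that is valid for all incoming probabilities.

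For a finite set $\mathcal G$ of affine functions on $[0,1]$, let $\nu(\mathcal G)$ be the number of pieces of its upper envelope, and let $\mu(\mathcal G)=\nu(\mathcal G)+\nu(-\mathcal G)$. Sums and compositions of sets are taken over all choices of members. By Lemma 11 in the appendix, if the members of $\mathcal H$ map $[0,1]$ into itself, then

$$\nu(\mathcal G\circ\mathcal H)\le2\nu(\mathcal G)+\mu(\mathcal H),\qquad \mu(\mathcal G\circ\mathcal H)\le2\mu(\mathcal G)+2\mu(\mathcal H). \tag{2}$$

We combine these bounds with repeated halving of paths, a device familiar from parametric path problems [9].

**Lemma 3.** *Let $C\to X$ be an arc, and let $T$ be the component containing $X$ after $C$ is deleted. Suppose that $T$ has $k$ value nodes, and let $F_T(p)$ be their maximum total expected utility when $p_C=p$. Then $F_T$ is the maximum of at most $2^{k+1}n^2$ affine functions on $[0,1]$, which can be found in time $2^kn^{O(1)}$.*

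PROOF. Regard $C$ as a root state node attached to $T$, and mark the at most $k-1$ forks of $T$. Let $\mathcal D$ consist of $X$ and its descendants, and suppose that it contains $e$ forks. Each $Z\in\mathcal D$ has exactly one parent in $\mathcal D\cup\{C\}$. Call its other parents *side parents*.

Fix a pattern $s$ on the forks outside $\mathcal D$. It determines the sets $I_Y$ for $Y\in T\setminus\mathcal D$ independently of $p$. Let $u_s$ be the sum of the numbers kept at the value nodes of $T\setminus\mathcal D$.

For $Z\in\mathcal D$, let $\mathcal H_Z$ be the set of affine functions obtained from $f_Z$ by substituting an element of $I_Y$ for each side parent $Y$. Put $\mathcal G_Z=\mathcal H_Z$ for value nodes, and otherwise put

$$\mathcal G_Z=\Big(\sum_{Z'\text{ child of }Z}\mathcal G_{Z'}\Big)\circ\mathcal H_Z.$$

These sets depend on $s$. We claim that

$$F_T(p)=\max_s\Big(u_s+\max_{g\in\mathcal G_X}g(p)\Big). \tag{3}$$

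The inequality "$\le$" follows from the second part of Lemma 2. Conversely, a member of $\mathcal G_X$ arises by choosing an element of $I_Y$ for every side parent $Y$. Start with a strategy consistent with an extension of $s$. Terminal side parents already have the required probability. The other side parents have disjoint basins, and their proper descendants all lie in $\mathcal D$. By (∗), their probabilities can be set independently, without changing $u_s$. This proves (3).

Now cut $\mathcal D$ into directed paths by deleting the arcs that leave forks. For such a path $P$, let $\mathcal H_P$ be the composition of the sets $\mathcal H_Z$ along it. Halving $P$ repeatedly and applying (2) gives

$$\mu(\mathcal H_P)\le 2^{\lceil\log |P|\rceil}\sum_{Z\in P}\mu(\mathcal H_Z)\le4n\sum_{Z\in P}|\mathcal H_Z|.$$

Since $|\mathcal H_Z|$ is at most the size of the table of $Z$, we have $\sum_P\mu(\mathcal H_P)\le4n^2$.

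If $P$ starts at $Z$ and ends at a value node, then $\mathcal G_Z=\mathcal H_P$. If it ends at a fork with children $Z'$, then (2) gives

$$\nu(\mathcal G_Z)\le\mu(\mathcal H_P)+2\sum_{Z'}\nu(\mathcal G_{Z'}),$$

because a sum of envelopes has no more pieces than the summands have together. Unrolling this inequality yields $\nu(\mathcal G_X)\le2^e\cdot4n^2$. There are at most $2^{k-1-e}$ patterns $s$, which gives the stated count.

By Lemma 11, each envelope is computed with a number of operations that is nearly linear in these bounds. Every piece comes from an actual choice of actions, so its coefficients have $n^{O(1)}$ bits. □

**Theorem 4.** *A binary polytree of size $n$, with $\ell$ value nodes and in-degree at most $w$, can be solved in time $2^{\ell w/(w+1)}n^{O(1)}$. The polynomial does not depend on $w$.*

PROOF. Choose a weighted centroid $C$, that is, a node whose deletion leaves components with at most $\ell/2$ value nodes each. Let $Y_1,\dots,Y_d$ be its parents, and let $k_i$ be the number of value nodes in the component $T_i$ of $Y_i$. Let $k_0$ be the total number in the components of the children of $C$.

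Mark all forks and all $Y_i$. The component $T_i$ contains at most $k_i+1$ marked nodes, since attaching $C$ to it gives a polytree with $k_i+1$ leaves. It also contains all ancestors of its own nodes. Running Algorithm 1 on $T_i$ for every pattern therefore produces a list $L_i$ of at most $2^{k_i+1}$ attainable pairs $(r_i,u_i)$. Here $r_i$ is the probability of $Y_i$ and $u_i$ is the expected utility within $T_i$.

Add the functions $F_T$ of Lemma 3 over the children of $C$, and let $L_0$ list the slopes and intercepts of the pieces of the sum. Each of these components contains a value node, so $|L_0|\le2^{k_0+1}n^2$. If $C$ is a value node, take $L_0=\{(1,0)\}$. All lists are built in time $2^{\ell/2}n^{O(1)}$.

If $d=0$, it remains only to try the one or two possible values of $p_C$. Otherwise, by Lemma 2, the optimum equals

$$\max\Big\{a\,f_C(r_1,\dots,r_d)+b+\sum_{i=1}^du_i\ :\ (a,b)\in L_0,\ (r_i,u_i)\in L_i\Big\}.$$

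Choose $j\in\{0,\dots,d\}$ with $k_j$ largest, and enumerate the entries of all other lists. The number of combinations is at most

$$2^{\ell d/(d+1)}\,2^dn^2\le2^{\ell w/(w+1)}n^3.$$

For each combination, the objective is an affine function of the remaining entry, which is a point in the plane. We maximize it by binary search on the precomputed convex hull of $L_j$.

This gives the maximum expected utility. An optimal strategy is found by fixing the actions one at a time and repeating the computation. □

## 4. Superlogarithmically Many Value Nodes are Hard at Treewidth Two

Theorem 4 gives polynomial time for $\ell=O(\log n)$. To show that this range is the largest possible unless FPT = W[1], we reduce from the *list sum problem*.

> Given $k$ lists, each of $M=2^B\ge2$ distinct nonnegative integers, and an integer $\tau\ge0$, can one entry be chosen from each list so that the chosen entries sum to $\tau$?

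This problem is W[1]-hard with parameter $k$ by a standard encoding of cliques (compare [10]), which we recall. Consider a graph on $\{1,\dots,v\}$ and a clique size $\kappa\ge2$. Use numbers in base $2v+1$, with one digit for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,\kappa\}$.

- For each $i$, form a list with one number for each vertex $x$. The number has $x$ in all digits $(i,j)$.
- For each $i<j$, form a list with one number for each ordered pair $(x,x')$ of adjacent vertices. The number has $v-x$ in digit $(i,j)$ and $v-x'$ in digit $(j,i)$.

All other digits are zero, and every digit of $\tau$ is $v$. No carries occur, so solutions correspond to cliques. Distinct numbers larger than $\tau$ pad the lists to a common length that is a power of two.

We can afford only about $\log M$ value nodes for a list of $M$ arbitrary numbers. We therefore store the list in a chain of actions that has no value nodes of its own.

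Let $\theta\ge2$, and let $v_0<\dots<v_{M-1}$ be rationals such that each gap $v_{j+1}-v_j$ is at most $\theta$ times the preceding gap. The slopes

$$a_j=\frac{v_{j+1}-v_j}{\theta^{j+1}-\theta^j}$$

are then positive and nonincreasing. The *chain for $(v_s)$* attached to a node $T$ of an arithmetic polytree has new actions $C_1,\dots,C_{M-2}$ and nodes

$$Z_0=v_0+a_0(T-1),\qquad Z_j=Z_{j-1}+C_j\Big(\frac{a_j}{a_{j-1}}-1\Big)(Z_{j-1}-v_j).$$

Its output is $Z_{M-2}$.

**Lemma 5.** *If $T=\theta^s$ with $s\in\{0,\dots,M-1\}$, then the least output of the chain, over all choices of its actions, is $v_s$.*

PROOF. Let $h_j$ be the piecewise linear function that interpolates the points $(\theta^i,v_i)$ for $i\le j+1$ and continues with slope $a_j$. We show by induction that the least value of $Z_j$ is $h_j(T)$. This is clear for $j=0$.

For either choice of $C_j$, the number $Z_j$ is increasing in $Z_{j-1}$, so we may take $Z_{j-1}=h_{j-1}(T)$. If $T\le\theta^j$, this is at most $v_j$. The choice $C_j=0$ is then best, and gives $h_{j-1}(T)=h_j(T)$. Otherwise $Z_{j-1}=v_j+a_{j-1}(T-\theta^j)$. The choice $C_j=1$ is then best, and gives $v_j+a_j(T-\theta^j)=h_j(T)$. □

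We test the sum with the idea of [4, Section 4], which balances a product of truncated exponentials against a linear term. Let $H$ be the largest entry of any list, and put

$$\epsilon=\frac1{4(kH)^3},\qquad \lambda=\frac2\epsilon+2\tau,\qquad \theta=2H,\qquad \pi(y)=1+\epsilon y+\frac{\epsilon^2y^2}2.$$

For each list $y_0<\dots<y_{M-1}$, build the following part of an arithmetic polytree.

1. Take actions $D_0,\dots,D_{B-1}$, which encode the index $s=\sum_j2^jD_j$. Give $D_j$ a leaf child computing $2\lambda H2^jD_j$.
2. Take nodes $T_0=1+(\theta-1)D_0$ and $T_j=T_{j-1}\big(1+(\theta^{2^j}-1)D_j\big)$, so that $T_{B-1}=\theta^s$.
3. Attach to $T_{B-1}$ the chain for $(2\lambda Hs-\lambda y_s)_s$, followed by a leaf that negates its output. The gaps of this sequence lie in $[\lambda H,2\lambda H]$, so the chain is defined.
4. Attach to $T_{B-1}$ the chain for $(\pi(y_s))_s$. The gaps of this sequence lie in $[\epsilon,2\epsilon H]$, so this chain is also defined.

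Multiply the $k$ outputs from step 4 one at a time, and call the product $P$. Add a last leaf computing $-2(P-1)/\epsilon^2-\tau^2$, and apply Lemma 1.

The result is a binary polytree of in-degree at most two. It is built in polynomial time, since $\theta^M$ has $O(M\log\theta)$ bits. It has at least $M$ nodes, so

$$\ell=k(B+1)+1\le3k\log n. \tag{4}$$

**Proposition 6.** *The list sum instance has a solution if and only if the maximum expected utility is at least $-1/2$.*

PROOF. Fix the actions $D_j$ of all lists. Let $y^{(1)},\dots,y^{(k)}$ be the entries they select, and let $x$ be their sum. By Lemma 5, all outputs in step 4 are at least one. The best choice of the remaining actions therefore minimizes the output of every chain, and has value

$$\lambda x-\frac2{\epsilon^2}\Big(\prod_i\pi(y^{(i)})-1\Big)-\tau^2.$$

As a polynomial in $\epsilon$, the product has nonnegative coefficients and agrees with $e^{\epsilon x}$ up to order two. It is also at most $e^{\epsilon x}$. Since $\epsilon x\le1$, it equals $1+\epsilon x+\epsilon^2x^2/2+\rho$ with $0\le\rho\le\epsilon^3x^3$.

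The value is thus $-(x-\tau)^2-2\rho/\epsilon^2$, where $0\le2\rho/\epsilon^2\le1/2$. It is at least $-1/2$ if $x=\tau$, and at most $-1$ otherwise. □

The last step is the logarithmic rescaling of parameters used by Cai and Juedes [11] and, more recently, by Molter [12].

**Theorem 7.** *Assume FPT ≠ W[1], and let $\psi$ be a computable, nondecreasing and unbounded function on the positive integers, with positive integer values. For binary polytrees of in-degree at most two:*

*(a) no polynomial-time algorithm solves all instances with $\ell\le\psi(n)\log n$;*

*(b) no algorithm solves all instances in time $2^{\ell/\psi(\ell)}n^{O(1)}$.*

PROOF. We show that either algorithm would make the list sum problem fixed-parameter tractable, by Proposition 6.

For (a), if $\psi(n)\ge3k$, then the algorithm applies by (4). Otherwise $n$ is bounded by a computable function of $k$, and we enumerate all strategies.

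For (b), if $\psi(\ell)\ge3k$, then $2^{\ell/\psi(\ell)}\le n$ by (4). Otherwise $\ell$ is bounded by a computable function of $k$, and we use Theorem 4. □

## 5. The Base Two is Optimal under the Max-SAT Hypothesis

A clause is one minus a conjunction of literals. Weighted Max-SAT is therefore covered by the following problem.

> Given integers $\omega_1,\dots,\omega_m$ and conjunctions of literals $t_1,\dots,t_m$, maximize $f(a)=\sum_j\omega_jt_j(a)$ over $a\in\{0,1\}^N$.

We assume that no variable occurs twice in a conjunction, and write $|f|\ge N$ for the input length. We shall represent $f$ by a diagram with exactly $N+1$ value nodes. Its $2^{\ell-1}$ patterns will be precisely the truth assignments. Its size will be exponential in $N$, but with an arbitrarily small constant in the exponent.

Fix an integer $B\ge1$, and put

$$M=2^B,\qquad \alpha=\frac1{1100^2B^3M}.$$

Suppose for now that $N=dB$ for an integer $d$, that $\alpha N\ge1$, and that every conjunction has at most $\alpha N$ literals. In this section, the constant in a bound $2^{O(d)}$ is absolute, whereas polynomial factors may depend on $B$.

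Divide the variables into $d$ blocks of $B$ bits, and represent block $i$ by

$$x_i=\sum_{j=0}^{B-1}2^ja_{ij}\in\{0,\dots,M-1\}.$$

Each conjunction is a product of at most $\alpha N$ functions of single blocks. Interpolating each of them by a polynomial of degree less than $M$, we obtain a rational polynomial $Q$ with $Q(x)=f(a)$. Its degree is at most

$$q=\lfloor M\alpha N\rfloor=\lfloor d/(1100B)^2\rfloor.$$

There are at most $\binom{d+q}{q}\le4^d$ monomials of degree at most $q$, and the coefficients of $Q$ have common denominator $((M-1)!)^d$. Hence $Q$ is computable in time $2^{O(d)}|f|^{O(1)}$.

We can afford a value node with $d$ parents, but it can evaluate only a multi-affine polynomial. To remove the higher powers from $Q$, we use the parity-check matrix of a code. Lemma 12 in the appendix constructs, in time $2^{O(d)}$, a $0/1$ matrix $A$ with $d$ columns and no zero row such that:

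(i) for every nonempty set $J$ of at most $q$ columns, some row has exactly one $1$ in $J$;

(ii) the product over all rows of $M$ times the number of ones in the row is at most $2^d$.

Let $\Sigma$ be the set of integer vectors indexed by the rows, in which the entry of a row with $r$ ones lies between $0$ and $(M-1)r$. It contains the *syndrome* $Ax$ of every $x\in\{0,\dots,M-1\}^d$, and $|\Sigma|\le2^d$ by (ii).

The next lemma is an affine and algorithmic form of a known fact: on a linear code, products of distinct coordinates span all forms of any degree up to the minimum distance [13].

**Lemma 8.** *For each $\sigma\in\Sigma$, one can compute in time $2^{O(d)}|f|^{O(1)}$ a multi-affine polynomial $Q_\sigma$ that agrees with $Q$ wherever $Ax=\sigma$.*

PROOF. Let $J$ be a set of at most $q$ columns. Use (i) to isolate one column of $J$, remove that column, and repeat. The chosen rows, restricted to $J$, form a triangular matrix with unit diagonal. Solving the corresponding equations of $Ax=\sigma$ expresses every $x_i$ with $i\in J$ as

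$$x_i=\beta_0+\sum_{j\notin J}\beta_jx_j, \tag{5}$$

where the coefficients are integers with $O(d)$ bits.

Define the *excess* of a monomial as its degree minus its number of distinct variables. Consider a monomial of degree at most $q$ and positive excess. Let $J$ index its variables, and replace one copy of a repeated variable by (5). Each resulting monomial has degree at most $q$ and excess smaller by one. The value is unchanged wherever $Ax=\sigma$.

Apply this replacement to all monomials of positive excess, and collect terms. After at most $q$ rounds the polynomial is multi-affine. Each round involves at most $4^d$ monomials, preserves the common denominator, and adds $O(d)$ bits to the numerators. □

We next penalize a wrong syndrome. Put

$$\Lambda=\Big\lceil\sum_j|\omega_j|+M^d\max_\sigma\|Q_\sigma\|\Big\rceil,\qquad W_\sigma(x)=Q_\sigma(x)-\Lambda\sum_r\big((Ax)_r-\sigma_r\big)^2.$$

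If $\sigma=Ax$, then $W_\sigma(x)=f(a)$. Otherwise the sum of squares is at least one, and $W_\sigma(x)\le-\sum_j|\omega_j|\le f(a)$. Thus

$$\max_{\sigma\in\Sigma}W_\sigma(x)=f(a). \tag{6}$$

If column $i$ of $A$ contains $h_i$ ones, then

$$W_\sigma(x)=G_\sigma(x)-\Lambda\sum_ih_ix_i^2, \tag{7}$$

where $G_\sigma$ is multi-affine.

Only the squares remain. To produce them, block $i$ will transmit the perturbed number $x_i+\epsilon x_i^2$, while its bits supply the unperturbed number $x_i$ through their own value nodes. The difference, divided by $\epsilon$, is $x_i^2$. The perturbation hardly changes $G_\sigma$.

Let $\Gamma=\lceil1+\max_\sigma\|G_\sigma\|\rceil$ and $\epsilon=1/(4dM^{d+1}\Gamma)$. Fix a surjection $y\mapsto\sigma(y)$ from $\{0,1\}^d$ onto $\Sigma$. Build the arithmetic polytree of Figure 1, with an action $D_{ij}$ for each variable $a_{ij}$, auxiliary actions $Y=(Y_1,\dots,Y_d)$, and nodes

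$$S_i=x_i+\epsilon x_i^2,\qquad\text{where } x_i=\sum_j2^jD_{ij},$$

$$V_{ij}=\frac{\Lambda h_i}\epsilon\,2^jD_{ij},\qquad R=G_{\sigma(Y)}(S_1,\dots,S_d)-\frac\Lambda\epsilon\sum_ih_iS_i.$$

Dependence on the binary actions is written in multi-affine form by interpolation. Finally, apply Lemma 1.

```
V_{i,0}   <-- D_{i,0}   --+
                ...       +--> S_i --> R <-- Y_1, ..., Y_d
V_{i,B-1} <-- D_{i,B-1} --+
```

Figure 1: The diagram representing $f$. The part to the left of $R$ is repeated for $i=1,\dots,d$.

**Proposition 9.** *The resulting binary polytree has $N+1$ value nodes and is built in time $2^{c_0N/B}|f|^{O(1)}$, where $c_0$ is an absolute constant. For every $a\in\{0,1\}^N$,*

$$\Big|\max_y E[U\,|\,D=a,\,Y=y]-f(a)\Big|\le\frac14.$$

PROOF. The leaves are $R$ and the $N$ nodes $V_{ij}$. There are at most $2^d$ syndromes, the table of $R$ has $4^d$ entries, and the table of $S_i$ has $M$ entries. The time bound now follows from Lemmas 1 and 8.

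Write $\sigma=\sigma(y)$. By (7), the value of the strategy $(a,y)$ is

$$G_\sigma(S)-\frac\Lambda\epsilon\sum_ih_i(S_i-x_i)=W_\sigma(x)+G_\sigma(S)-G_\sigma(x).$$

Both $x$ and $S$ lie in $[0,M]^d$, and they differ by at most $\epsilon M^2$ in each coordinate. On this box, each partial derivative of $G_\sigma$ has absolute value at most $\Gamma M^{d-1}$. Hence

$$|G_\sigma(S)-G_\sigma(x)|\le d\,\Gamma M^{d+1}\epsilon=\frac14.$$

Maximizing over $y$ and using (6) proves the claim. □

It remains to remove the restriction on the lengths of the conjunctions. We use a weighted form of Schuler's width reduction [14].

**Theorem 10.** *Let $\gamma\ge0$. If all binary polytrees can be solved in time $2^{\gamma\ell}n^{O(1)}$, then for every $\eta>0$, weighted Max-SAT with $N$ variables and clauses of arbitrary width can be solved in time $2^{(\gamma+\eta)N}$ times a polynomial in the input length. In particular, the Max-SAT hypothesis implies $\gamma\ge1$.*

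PROOF. Suppose that the algorithm takes time $O(2^{\gamma\ell}n^c)$ with $c\ge1$. Fix $B$ such that $cc_0/B\le\eta$; this also fixes $\alpha$. Add fewer than $B$ unused variables so that $B$ divides $N$. If $\alpha N<1$, enumerate all assignments. Otherwise put $z=\lfloor\alpha N\rfloor\ge\alpha N/2$.

Suppose that a term $\omega t$ of $f$ has more than $z$ literals, and let $t'$ be the conjunction of $z$ of them. Form two instances, both regarded as functions of $N$ variables:

- $f_0$ is obtained by replacing $\omega t$ with $-|\omega|t'$.
- $f_1$ is obtained by substituting throughout $f$ the $z$ values that make $t'$ true.

We have $f_0\le f$ everywhere, with equality where $t'$ is false. The values of $f_1$ are exactly the values of $f$ where $t'$ is true. Therefore

$$\max f=\max\{\max f_0,\ \max f_1\}.$$

Repeat this step until no long term remains. Along any branch there are at most $m$ steps of the first kind, since each removes a long term. There are at most $N/z\le2/\alpha$ steps of the second kind, since each eliminates $z$ variables. The number of final instances is thus at most $(m+1)^{2/\alpha}$, which is polynomial in $m$.

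For each final instance, build and solve the diagram of Proposition 9. Since the instance is integer-valued, its maximum is the integer nearest to the maximum expected utility. The total time is at most

$$2^{\gamma(N+1)}\,2^{cc_0N/B}\,|f|^{O(1)}\le2^{(\gamma+\eta)N}|f|^{O(1)}.\qquad\square$$

## 6. Conclusion

The polynomial-time result of [4] extends from one value node to logarithmically many. Unless FPT = W[1], that number cannot be multiplied by any computable, nondecreasing and unbounded factor, even at treewidth two. Under the Max-SAT hypothesis, the optimal base of the dependence on the number of value nodes is exactly two when the in-degree is unrestricted.

The growing in-degree in the last reduction is necessary, since Theorem 4 achieves the base $2^{w/(w+1)}$ for in-degree $w$. We have not determined the optimal base for any fixed $w\ge2$. Both lower bounds concern exact solution and use numbers of high precision, so they are compatible with the approximation scheme of [3].

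## Appendix A. Supplementary Results

The first result supplies the envelope bounds needed in Lemma 3.

**Lemma 11.** *Let $\mathcal G$ and $\mathcal H$ be finite nonempty sets of affine functions on $[0,1]$, and suppose that the members of $\mathcal H$ map $[0,1]$ into itself. Then (2) holds. Given the upper envelope of $\mathcal G$ and both envelopes of $\mathcal H$, the upper envelope of $\mathcal G\circ\mathcal H$ can be found with $O(r\log r)$ operations, where $r=\nu(\mathcal G)+\mu(\mathcal H)$.*

PROOF. Let $h^+$ and $h^-$ be the upper and lower envelopes of $\mathcal H$. Among the pieces of the upper envelope of $\mathcal G$, let $G^+$ be the maximum of those with nonnegative slope, and let $G^-$ be the maximum of the others. An empty group is omitted. The required envelope is

$$\max\{G^+\circ h^+,\ G^-\circ h^-\},$$

and both compositions are convex.

A breakpoint of $G^+\circ h^+$ is either a breakpoint of $h^+$ or an endpoint of the set $\{p:h^+(p)\le b\}$ for a breakpoint $b$ of $G^+$. That set is an interval, because $h^+$ is convex. So the number of pieces of $G^+\circ h^+$ is at most that of $h^+$ plus twice that of $G^+$. The same argument applies to $G^-\circ h^-$, using the concavity of $h^-$.

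The maximum of the two compositions is the upper envelope of the union of their pieces, in which each line appears at most once. This proves the first inequality of (2). Applying it also to $-\mathcal G$ and adding gives the second.

The interval endpoints are found by binary search, and the final envelope is obtained by sorting the pieces by slope and scanning them. □

The second result constructs the matrix used in Section 5. It is a greedy version of the random construction of selective families due to Komlós and Greenberg [15], with the row sizes taken into account.

**Lemma 12.** *Let $d$, $B$ and $q$ be positive integers with $q\le d/(1100B)^2$, and let $M=2^B$. A $0/1$ matrix with $d$ columns, no zero row, and properties (i) and (ii) of Section 5 can be found in time $2^{O(d)}$.*

PROOF. Identify rows with subsets of $\{1,\dots,d\}$. For each power of two $s<2q$, starting with $s=1$, consider the sets $J$ with $s/2<|J|\le s$. There are at most $(ed/s)^s$ of them, and every nonempty set of size at most $q$ belongs to one of these classes.

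Draw $g=\lceil d/(2s)\rceil\le d/s$ columns uniformly and independently. With $\rho=|J|/d$, the probability that exactly one draw falls in $J$ is

$$g\rho(1-\rho)^{g-1}\ge\frac18,$$

because $g\rho\ge1/4$ and $(g-1)\rho\le1/2$. Hence, for any nonempty subfamily of the class, some nonempty row of size at most $d/s$ meets at least an eighth of its members exactly once.

Find such a row by exhaustive search, discard the members it meets exactly once, and repeat. The class is exhausted after at most

$$8s\ln(ed/s)+1\le9s\ln(ed/s)$$

rows. Doing this for every $s$ takes time $2^{O(d)}$ and ensures (i).

For $u\ge1$ we have $\ln(eu)\le4u^{1/4}$ and $B+\log u\le6Bu^{1/4}$. The logarithm of the product in (ii) is therefore at most

$$\sum_s9s\ln(ed/s)\big(B+\log(d/s)\big)\le216B\sqrt d\sum_s\sqrt s\le1100B\sqrt{dq}\le d,$$

where we used $\sum_s\sqrt s\le\sqrt{2q}/(1-2^{-1/2})<5\sqrt q$. □
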